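# Vacuum noise can erase a mean-field-stable memory in an open Dicke model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field equations of open multimode Dicke models are exact at every fixed time, and they predict that a retrieved pattern is kept forever. We ask whether the quantum stationary state agrees. For three orthogonal patterns, carried by four blocks of $N$ spins with maximal total spin, we prove that it need not. The two empty cavity modes damp or amplify a dark spin mode at a rate $\gamma/N$, which we compute. If they damp it, a stable retrieval state survives longer than any power of $N$. If they are below their own thresholds and amplify it, then for couplings just above the mean-field critical point the pattern is lost on the time scale $N\log N$. In every stationary state of finite photon number, all mean-square overlaps then vanish as $N\to\infty$. This happens for an open set of frequencies and loss rates whenever the two empty modes have unequal couplings.

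---

Spins coupled to several lossy cavity modes can act as an associative memory, with one pattern written in the couplings of each mode. Carollo and Lesanovsky [1] proved that these systems obey mean-field equations in the thermodynamic limit. From the fixed points of those equations they inferred a stationary pattern-recognition phase. Their theorem, like its extensions to Gaussian fluctuations and to time-dependent generators [2,3], sends the system size to infinity before the time. A stationary state requires the opposite order of limits.

The construction of Ref. [1] contains a reason to examine this order. It groups the spins into $2^{M-1}$ large spins, which are read by only $M$ modes. From $M=3$ on, some spin motion is invisible to the cavity. Mean-field theory neither damps nor excites this motion, so its fate is decided by corrections of order $1/N$.

Dark oscillations of several spin ensembles are known from mean-field and numerical studies [4,5]. Slow fluctuation effects have also been shown, by perturbative and semiclassical methods, to select the late-time state of other cavity systems [6–8]. Closest to our question is Ref. [7], where interacting atoms, assumed to thermalize, are heated and the Dicke transition shifts. Negative damping caused by inverted polariton occupations was found in optomechanics [9], and its principle is that of the three-level maser [10].

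Here we treat the full Lindblad dynamics of the three-pattern model rigorously. We show that an ordered state can be the global minimum of a mean-field Lyapunov function and still be absent from the quantum stationary state. We know of no earlier proof of this for a Dicke model.

**Three-pattern Dicke models.—** We use the large-spin form of Ref. [1] with $M=3$, and allow each mode its own coupling. There are four blocks $k=1,\dots,4$ of $N$ spins, with collective operators $S_{a,k}=\sum_{j\in k}\sigma_a^{(j)}$. Each block is in its permutation-symmetric sector, which the dynamics preserves. The patterns are

$$f_1=(1,1,1,1),\qquad f_2=(1,1,-1,-1),\qquad f_3=(1,-1,1,-1),$$

and $f_4=f_2f_3$ completes them to an orthogonal basis. With $n_\mu=a_\mu^\dagger a_\mu$, observables evolve under

$$\mathcal L_N[O]=i[H,O]+\sum_{\mu=1}^3\kappa_\mu\Big(a_\mu^\dagger Oa_\mu-\tfrac12\{n_\mu,O\}\Big),$$

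$$H=\Omega\sum_kS_{x,k}+\sum_\mu\Omega_\mu n_\mu+\sum_{\mu,k}\frac{g_\mu}{\sqrt N}f_{\mu,k}(a_\mu+a_\mu^\dagger)S_{z,k}.\tag{1}$$

All parameters are positive. Reference [1] takes $g_1=g_2=g_3$. The overlap with pattern $\mu$ is $\hat\xi_\mu=(4N)^{-1}\sum_kf_{\mu,k}S_{z,k}$. We set

$$w_\mu^2=\Omega_\mu^2+\kappa_\mu^2/4,\qquad J_\mu=8g_\mu^2\Omega_\mu/w_\mu^2 .$$

The critical coupling of Ref. [1] for pattern $\mu$ corresponds to $J_\mu=\Omega$.

**Mean-field dynamics and the dark mode.—** A mean-field state $X$ consists of four unit vectors $m_k$ and three amplitudes $\alpha_\mu$, which represent $a_\mu/\sqrt N$. Define $T_\nu=\frac14\sum_kf_{\nu,k}m_k$ and $h_\mu=2g_\mu\operatorname{Re}\alpha_\mu$. The equations of motion are

$$\dot m_k=2B_k\times m_k,\qquad B_k=\Big(\Omega,\,0,\,\sum_\mu f_{\mu,k}h_\mu\Big),\qquad \dot\alpha_\mu=-\Big(i\Omega_\mu+\frac{\kappa_\mu}2\Big)\alpha_\mu-4ig_\mu T_\mu^z .\tag{2}$$

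The velocity $p_\mu=\dot h_\mu$ is a linear function of $\alpha_\mu$, and it obeys $\dot p_\mu=-\kappa_\mu p_\mu-w_\mu^2(h_\mu+J_\mu T^z_\mu)$. There is therefore a Lyapunov function,

$$E=\Omega T_1^x+\sum_\mu\Big[h_\mu T_\mu^z+\frac{p_\mu^2+w_\mu^2h_\mu^2}{2w_\mu^2J_\mu}\Big],\qquad \dot E=-\sum_\mu\frac{\kappa_\mu p_\mu^2}{w_\mu^2J_\mu}.\tag{3}$$

Let $\mathcal D$ be the *dark set*, the union of the orbits on which all $p_\mu$ vanish identically. For $n=(\cos\theta,0,\sin\theta)$ and $\ell=\sqrt{1-a^2}$, consider the circle

$$\mathcal C(\theta,a):\quad \alpha_2=\alpha_3=p_1=0,\quad h_1=\Omega\tan\theta,\quad T_1=-\ell n,\quad T_2=T_3=0,\quad T_4\perp n,\quad |T_4|=a .$$

It is a dark orbit in two cases:

- $\theta=0$. These circles form the *normal branch* $\mathcal N$.
- $\theta\ne0$ and $J_1\ell\cos\theta=\Omega$. These circles form the *ordered branch* $\mathcal O$.

At $a=0$ the circles reduce to the normal fixed point $X_0$ and to the retrieval states $X_\pm$. The latter have overlap $\pm\xi_*$, where $\xi_*=(1-\Omega^2/J_1^2)^{1/2}$. They are strict local minima of $E$, and hence Lyapunov stable, if

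$$J_1>\Omega,\qquad J_1^3>\Omega^2\max(J_2,J_3).\tag{4}$$

On $\mathcal O$, the overlap falls to zero as $a^2$ grows to $I_c=1-\Omega^2/J_1^2$. A slow growth of the dark amplitude $a$ would thus remove the memory.

**Lifetime of a retrieved pattern.—** Put $\omega=2J_1$ and

$$P_\mu(\nu)=(w_\mu^2-\nu^2-i\kappa_\mu\nu)(\omega^2-\nu^2)-4\Omega^2J_\mu w_\mu^2/J_1 .$$

With $\nu_3=\omega-\nu_2$, define

$$\mathcal G=-\int_{\mathbb R}d\nu_2\,(\omega+\nu_2)^2(\omega+\nu_3)^2\,\frac{\Omega_2\nu_2(\nu_3^2+w_3^2)+\Omega_3\nu_3(\nu_2^2+w_2^2)}{|P_2(\nu_2)P_3(\nu_3)|^2},\qquad \gamma=\frac{128}{\pi}\Omega^2g_2^2g_3^2\kappa_2\kappa_3\,\xi_*^2\,\mathcal G .\tag{5}$$

Under (4), $P_2$ and $P_3$ have no real zeros. If $J_2,J_3<\Omega$, then $\mathcal G$ is continuous down to $J_1=\Omega$, and we call its value there $\mathcal G_0$.

**Theorem.** Consider the model (1) at fixed parameters, as $N\to\infty$.

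*(i) Assume (4), and start in the coherent state centred at $X_+$. There is $c>0$ such that $\langle(\hat\xi_1-\xi_*)^2\rangle_t\to0$ uniformly for $t\le cN\log N$.*

*(ii) If in addition $\gamma<0$, the same holds uniformly for $t\le N^k$, for every fixed $k$.*

*(iii) Assume $J_2,J_3<\Omega$ and $\mathcal G_0>0$. There is $\varepsilon>0$ such that the following holds whenever $g_1$ is chosen with $\Omega<J_1<\Omega+\varepsilon$. The points $X_\pm$ are the global minima of $E$. Nevertheless, for all initial states with $\langle n_\mu\rangle=O(N)$ and all times $\tau_N$ with $\tau_N/(N\log N)\to\infty$,*

$$\frac1{\tau_N}\int_0^{\tau_N}\langle\hat\xi_\mu^2\rangle_t\,dt\longrightarrow0,\qquad\mu=1,2,3 .\tag{6}$$

*In particular, $\langle\hat\xi_\mu^2\rangle\to0$ along every sequence of stationary states with finite mean photon number.*

Since (6) concerns second moments, it also excludes a symmetric mixture of $X_+$ and $X_-$.

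*Proof.* We outline the argument here. The Supplemental Material contains all details.

The Husimi function is a probability density. It obeys an exact equation with generator $V+D/N$, where $V$ is the vector field (2) and $D$ is a second-order operator independent of $N$. Because $D$ is not a diffusion, we argue only through test functions.

Near threshold, $V$ has a smooth first integral $I$ that equals $a^2$ on the circles above. Its drift vanishes on $\mathcal N$. On $\mathcal O$ its mean drift is positive, and close to $X_\pm$ it equals $(\gamma I+\gamma_\downarrow/N)/N$ with $\gamma_\downarrow>0$. Hence $\log(K+NI)$, after a small correction, increases at a rate of order $1/N$ wherever the overlap is nonzero. This function varies by only $O(\log N)$. We show that the flux arriving from the rest of phase space is too small to compensate, which gives (6). Parts (i) and (ii) follow from upper bounds on the moments of $I$. ∎

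**Erasure of the pattern-recognition phase.—** The hypothesis of (iii) can be met for any unequal couplings.

**Proposition.** *Fix $\Omega$, $g_2$ and $g_3$. If $g_2\neq g_3$, there is a nonempty open set of $(\Omega_2,\Omega_3,\kappa_2,\kappa_3)$ on which $J_2,J_3<\Omega$ and $\mathcal G_0>0$. For arbitrary $g_2,g_3$, there is such a set on which $\mathcal G_0<0$.*

The mechanism is a maser without an external pump. Modes 2 and 3 carry no macroscopic field, but their polaritons have a stationary occupation. It is produced by photon loss together with the counter-rotating terms in (1). In the retrieval state, a polariton of mode 2 can turn into a polariton of mode 3 and a dark spin excitation of frequency $\omega$. If the higher polariton is the more occupied one, this process outweighs its reverse.

The amplitude of the process is proportional to the overlap. This explains the factor $\xi_*^2$ in (5), and why the gain stops once the memory is gone.

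**Discussion.—** Under the hypotheses of (iii), the mean-field critical point is not a transition of the stationary overlap, and the limits $N\to\infty$ and $t\to\infty$ do not commute. The finite-time theorem of Ref. [1] is unaffected. Three patterns are needed. For $M\le2$ there is no dark mode, and the proof of (ii), with $I$ omitted, applies to every retrieval state at which $E$ has a positive definite Hessian.

Our results have three limitations. First, the width $\varepsilon$ is not explicit. Second, we do not know whether $\mathcal G_0$ can be positive when $g_2=g_3$. Equal couplings do suffice if pattern 2 is stored in two identical modes, since their symmetric combination has coupling $\sqrt2\,g_3$ and the other combination decouples. Third, the blocks are exactly equal, as in the reduced model of Ref. [1]. Random patterns produce imbalances of order $\sqrt N$. We expect these to contribute at the same order $1/N$, and we have not treated them.

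---

# SUPPLEMENTAL MATERIAL

## Notation and symmetries

We borrow three ideas: the Husimi equation of the Dicke model [11], the use of the limit of a fast flow as a slow coordinate [12], and logarithmic test functions for repelling invariant sets [13].

We write $\varphi_t$ for the flow of (2) and $\mathbb E_t$ for expectation in the Husimi measure at time $t$. Lemma 1 gives its generator $\mathcal A=V+D/N$. The bilinear form $\Gamma$ is defined by $D(ff')=fDf'+f'Df+2\Gamma(f,f')$. Constants $c,C>0$ are independent of $N$.

At $X_0$ and $X_\pm$ all spins equal $-n$, with $\theta=0$ and $\sin\theta=\mp\xi_*$ respectively. Put $e_1=(-\sin\theta,0,\cos\theta)$ and $e_2=n\times e_1$. Local coordinates are

$$b_\nu=T_\nu\cdot(e_1+ie_2),\qquad u_\mu=(\alpha_\mu,b_\mu)\quad(\mu\le3),\qquad d=b_4,$$

where $\alpha_1$ is measured from its value at the fixed point. We abbreviate $u=(u_2,u_3)$. The set $\Sigma=\{u=0\}=\{\alpha_2=\alpha_3=0,\ T_2=T_3=0\}$ is invariant.

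The linearized equations are $\dot d=i\omega d$ and

$$\dot b_\mu=i\omega b_\mu+2i\cos\theta\,h_\mu,\qquad \dot p_\mu=-\kappa_\mu p_\mu-w_\mu^2(h_\mu+J_\mu\cos\theta\operatorname{Re}b_\mu),\tag{S1}$$

with $\omega=2\Omega/\cos\theta$. The $u_\mu$-part of the Hessian of $E$ is positive definite when $J_\mu\cos^2\theta<\omega/2$. In that case (3) shows that the matrix $\Lambda_\mu$ of (S1) is Hurwitz, since no nonzero solution has $p_\mu\equiv0$. This covers all $\mu$ at $X_\pm$ under (4), and $\mu=2,3$ at $X_0$ when $J_2,J_3<\Omega$.

Three involutions commute with $V$ and $D$:

- $\mathsf s_2$ permutes the blocks and reverses $(\alpha_2,T_2,T_4)$.
- $\mathsf s_3$ permutes the blocks and reverses $(\alpha_3,T_3,T_4)$.
- $\mathsf s_0$ reverses all $\alpha_\mu$ and rotates all spins by $\pi$ about $e_x$.

We use two consequences.

**(P1)** The product $\mathsf s_2\mathsf s_3$ acts as $u\mapsto-u$. The vector fields in $D_2$ and $D_3$ (Lemma 1) are odd under it. They therefore map even functions to functions that are $O(|u|)$.

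**(P2)** A $C^2$ function that is odd under both $\mathsf s_2$ and $\mathsf s_3$ vanishes on $\{d=u_2=0\}$ and on $\{d=u_3=0\}$. Hence it is $O(|d|+|u|^2)$.

## Proof of Main Theorem

### Part (iii)

Choose $\varepsilon$ so small that Lemmata 2–6 apply. Then $\gamma>0$. The minima of $E$ lie in $\mathcal D$, so by Lemma 3 they are $X_\pm$.

Let $\mathbb E_N=\tau_N^{-1}\int_0^{\tau_N}\mathbb E_t\,dt$. By Lemma 1 these measures are tight. Pass to a subsequence with limit $\mathbb E_\infty$, which by Lemma 6 is invariant and supported on $\mathcal D$. On $\mathcal D\setminus\mathcal O$ we have $T_\mu^z=-h_\mu/J_\mu=0$, by Lemma 3. It thus suffices to show that $\mathcal O$ has zero mass.

Let $F_0$ be the polynomial of Lemma 4. Multiply it by cutoffs, even in $u$, that equal one near $X_\pm$. Choose them so that the resulting function $F$ satisfies $|F|\le1$, vanishes near $X_0$, and is supported in $\{I<I_c\}$. For $K\ge2$ put

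$$s=NI,\qquad r=N|u|^2,\qquad \Xi=DI+VF,\qquad \Psi=\log(K+s+F).$$

By Lemma 2, $|\Xi|\le C(I+|u|^2)$ and $|\Gamma(F,F)|\le C(I+|u|^2)$.

We also have $|\Gamma(\delta,F)|\le C(I+|u|^2)$, where $\delta$ is the vector with $I=|\delta|^2$. Indeed, the terms from modes 2 and 3 are $O(|u|^2)$ by (P1). Each term from mode 1 contains an $\alpha_1$-derivative of $\delta$ or of $F$, and these are $O(I+|u|^2)$. Since $\Gamma(I,F)=2\delta\cdot\Gamma(\delta,F)$, the chain rule gives

$$N\mathcal A\Psi=\frac{N\Xi+DF}{K+s+F}-\frac{N^2\Gamma(I,I)}{(K+s+F)^2}+O\big(N^{-1/2}(1+r)\big).\tag{S2}$$

Lemma 2 gives $N^2|\Gamma(I,I)|\le Csr$. Hence $|N\mathcal A\Psi|\le C(1+r)$, which by (S13) is uniformly integrable under $\zeta\,\mathbb E_N$. Here $\zeta$ is the cutoff of Lemma 6.

The function $\Psi$ satisfies the hypotheses of that lemma, because $F=0$ where $\psi'(I)\ne0$. Therefore

$$\limsup_N\mathbb E_N[\zeta\,N\mathcal A\Psi]\le0 .\tag{S3}$$

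We now bound this expectation from below. We split it using balls of radius $\eta$ around the three fixed points, with boundaries of zero $\mathbb E_\infty$-mass. We let $N\to\infty$ first and then $\eta\to0$.

*Outside the balls.* The fixed points are the only zeros of $I$ in $\mathcal D\cap U$. Near the remaining part of $\mathcal D\cap\operatorname{supp}\zeta$, the expression (S2) converges uniformly to $\Xi/I-\Gamma(I,I)/I^2$. On $\mathcal D$ this equals the bounded function $\Xi/I$. Along each dark orbit, $\zeta$ and $I$ are constant and $VF$ averages to zero. Moreover $DI=0$ on $\mathcal N$. The contribution therefore tends to

$$\mathbb E_\infty\big[v/I;\ \mathcal O\setminus\{X_\pm\}\big],$$

where $v$, the orbit average of $DI$, is positive by Lemma 5.

*Near $X_0$.* By the last statement of Lemma 2, the first two terms of (S2) are $o_\eta(1)(1+r)$. The contribution tends to zero.

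*Near $X_\pm$.* Lemma 4 gives $N\Xi+DF\ge\frac12(\gamma s+\gamma_\downarrow)-o_\eta(1)r$. Up to the error term in (S2),

$$N\mathcal A\Psi\ge\frac{\gamma s+\gamma_\downarrow}{4(K+s)}-\frac{Csr}{(K+s)^2}-o_\eta(1)r ,$$

with $C$ independent of $K$. If $r\le L:=\gamma K/(8C)$, the second term is at most $\gamma s/(8(K+s))$ in size. If $r>L$, it is at most $Cr/K$. For large $K$ we obtain

$$N\mathcal A\Psi\ge\frac{\gamma_\downarrow}{4K}-\frac CK\,r\,1_{r>L}-o_\eta(1)r .$$

By (S13), the mean of the middle term is at most $C'/K^2$ in the limit.

Inserting the three contributions into (S3) yields

$$\frac{\gamma_\downarrow}{4K}\,\mathbb E_\infty\big[1_{\{X_\pm\}}\big]+\mathbb E_\infty\big[v/I;\ \mathcal O\setminus\{X_\pm\}\big]\le\frac{C'}{K^2}.$$

Both terms are nonnegative, and $K$ is arbitrarily large. Hence $\mathcal O$ has zero mass. This holds for every convergent subsequence, which proves (6).

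Stationary states with finite mean photon number satisfy $\langle n_\mu\rangle=O(N)$, by (S5). They are therefore included. ∎

### Parts (i) and (ii)

Near $X_+$, the branch $\mathcal O$ together with $X_+$ is a smooth invariant disc $\{u=0,\ u_1=u_1^*(d)\}$, with $u_1^*=O(|d|^2)$. The transverse coordinate $\tilde u=(u_1-u_1^*(d),u)$ obeys a linear equation whose matrix is close to $\Lambda_1\oplus\Lambda_2\oplus\Lambda_3$. So there is a positive definite quadratic form $Q(\tilde u)$ with

$$VQ\le-cQ,\qquad |DQ|\le C,\qquad |\Gamma(Q,Q)|\le CQ .$$

Young's inequality gives, for every integer $k\geq1$,

$$\mathcal AQ^k\le-cQ^k+CN^{-k}.\tag{S4}$$

*Part (i).* The function $f=I+Q^2$ vanishes only at $X_+$. By Lemma 2 and (S4),

$$\mathcal Af\le C(I+Q)/N-cQ^2+C/N^2\le C(f/N+N^{-2}).$$

Fix a small $f_0$. Let $\Theta$ be smooth and nondecreasing, equal to the identity on $[0,f_0]$, and constant above $2f_0$. Extend $\Theta(f)$ by this constant to the whole phase space. The extra term $\Theta''\Gamma(f,f)/N$ is at most $C\Theta(f)/N$. Thus

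$$\mathcal A\Theta(f)\le C(\Theta(f)/N+N^{-2}).$$

Initially $\mathbb E_0\Theta(f)\le C/N$, so Gronwall's lemma gives $\mathbb E_t\Theta(f)\le Ce^{Ct/N}/N$. For $t\le cN\log N$ with $c$ small, the Husimi measure therefore concentrates at $X_+$.

*Part (ii).* Let $k\geq 2$ be even. Put $\tilde I=I+N^{-1}\operatorname{Re}(\gamma''d^2)$, with $\gamma''$ from Lemma 4, and $y=Q+1/N$. In a small neighbourhood of $X_+$, Lemmata 2 and 4 give

$$|N\mathcal A\tilde I-\gamma\tilde I|\le\tfrac12|\gamma||\tilde I|+Cy,\qquad |\Gamma(\tilde I,\tilde I)|\le C(|\tilde I|+y)y .$$

Since $\gamma<0$, Young's inequality gives $N\mathcal A\tilde I^k\le-c\tilde I^k+Cy^k$. For $f=\tilde I^k+Q^k$ and large $N$, it follows that

$$\mathcal Af\le-c(\tilde I^k/N+Q^k)+CN^{-k},\qquad|\Gamma(f,f)|\le Cy .$$

Put $\epsilon=1/(2k)$. Let $\vartheta$ increase smoothly from $0$ on $[0,f_0]$ to $1$ on $[2f_0,\infty)$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'=e^{-N^\epsilon\vartheta}$, with $\Theta'$ cut off smoothly between $2f_0$ and $3f_0$. Then

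$$\mathcal A\Theta(f)\le\Theta'(f)\big[\mathcal Af+CN^{\epsilon-1}y\,1_{f\ge f_0}\big]+Ce^{-N^\epsilon}.$$

Where $f\ge f_0$, we have $\mathcal Af\le-c(1/N+Q^k)$. Because $(1-\epsilon)k/(k-1)>1$, Young's inequality also gives $CN^{\epsilon-1}y\le\frac c2Q^k+o(1/N)$. The bracket is therefore negative there, and $\mathcal A\Theta(f)\le CN^{-k}$ everywhere.

Since $\mathbb E_0\Theta(f)\le CN^{-k}$, we obtain $\mathbb E_t\min(f,f_0)\le C(1+t)N^{-k}$. As $k$ is arbitrarily large, the claim follows. ∎

## LEMMATA

**Lemma 1.** *Define the vector fields $R_\mu=\sum_kf_{\mu,k}(e_z\times m_k)\cdot\nabla_k$ and $W_\mu=\sum_kf_{\mu,k}(e_z-m_k^zm_k)\cdot\nabla_k$. If $f$ is $C^2$ and constant outside a compact set, then $\frac d{dt}\mathbb E_tf=\mathbb E_t\mathcal Af$. Here $\mathcal A=V+D/N$, $D=\sum_\mu D_\mu$ and*

$$D_\mu=\kappa_\mu\partial_{\alpha_\mu}\partial_{\bar\alpha_\mu}+g_\mu\partial_{\operatorname{Im}\alpha_\mu}(W_\mu-8T^z_\mu)-g_\mu\partial_{\operatorname{Re}\alpha_\mu}R_\mu .$$

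*Moreover $\mathbb E_t(T_\mu^z)^j=\langle\hat\xi_\mu^j\rangle_t+O(1/N)$ for $j=1,2$, and $\mathbb E_t|\alpha_\mu|^2=(\langle n_\mu\rangle_t+1)/N$, with*

$$\tfrac d{dt}\langle n_\mu\rangle_t\le-\kappa_\mu\langle n_\mu\rangle_t+8g_\mu\sqrt{N\langle n_\mu\rangle_t}.\tag{S5}$$

Every term of $D$ contains a cavity derivative. Thus $D$ annihilates functions of the spins alone.

*Proof.* Let $\Pi_X$ be the projector on the coherent state with spin directions $m_k$ and amplitudes $\sqrt N\alpha_\mu$. Put $\mathrm{Op}\,f=\int f\,\Pi_X\,dX$, normalized so that $\mathrm{Op}\,1=1$. Then $\mathbb E_tf=\langle\mathrm{Op}\,f\rangle_t$.

For one mode, with $z=\sqrt N\alpha$,

$$a\,\mathrm{Op}\,f=\mathrm{Op}(zf),\qquad a^\dagger\mathrm{Op}\,f=\mathrm{Op}\big((\bar z-\partial_z)f\big).\tag{S6}$$

Right multiplication follows by taking adjoints. For one block, let $R$ and $W$ be the corresponding single-block fields. Then

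$$i[S_z,\mathrm{Op}\,f]=\mathrm{Op}(2Rf),\qquad\tfrac12\{S_z,\mathrm{Op}\,f\}=\mathrm{Op}\big((N+2)m^zf-Wf\big).$$

The second identity follows from $\frac12\{S_z,\Pi\}=(Nm^z+W)\Pi$ and $\operatorname{div}W=-2m^z$. For the interaction we use

$$[A\otimes A',B\otimes B']=[A,B]\otimes\tfrac12\{A',B'\}+\tfrac12\{A,B\}\otimes[A',B'].$$

These relations give $\mathcal L_N[\mathrm{Op}\,f]=\mathrm{Op}(\mathcal Af)$. For compactly supported $f$ all the operator products are bounded, so no domain problem arises. The moment relations follow from the same identities. Inequality (S5) follows from Cauchy–Schwarz and $\|S_{z,k}\|=N$. ∎

**Lemma 2.** *Consider either of two cases.*

*(a) Condition (4) holds, and $U$ is a small forward-invariant neighbourhood of $X_+$.*

*(b) $J_2,J_3<\Omega$, $J_1$ is close to $\Omega$, and $U=\{E<E_1\}$, where $E_1>-\Omega$ is close to $-\Omega$ and independent of $J_1$.*

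*Then $|u(t)|\le Ce^{-ct}|u(0)|$ in $U$. There is a function $\delta:U\to\mathbb R^3$, of class $C^8$ jointly in $(X,J_1)$, with $\delta=T_4+O(|u|^2)$, such that $I=|\delta|^2$ satisfies $VI=0$ and*

$$|DI|\le C(I+|u|^2),\qquad|\Gamma(I,I)|\le CI|u|^2 .\tag{S7}$$

*Also $I+|u|^2\asymp|d|^2+|u|^2$. In case (b), $DI=0$ on $\mathcal N\cap U$, and the constant in (S7) can be replaced by $o(1)$ as $X\to X_0$.*

*Proof.* Write $\eta_k=B_k^z$. Then $|B_k|\le\Omega+\eta_k^2/2\Omega$, with equality only if $\eta_k=0$, and $\frac14\sum_k\eta_k^2=\sum_\mu h_\mu^2$. For $J_1=\Omega$ these facts show that $X_0$ is the unique global minimum of $E$. In case (b), therefore, $U$ is also an arbitrarily small forward-invariant neighbourhood of a stable fixed point. There we treat $J_1$ as an extra coordinate with zero velocity.

*Construction.* Invariance of $\Sigma$ gives $\dot u=\Lambda(X)u$, with $\Lambda(X)$ close to $\Lambda_2\oplus\Lambda_3$. Hence $u$ decays exponentially. The full linearization has no eigenvalue with positive real part. So for any $\epsilon>0$, after shrinking $U$, the derivatives of $\varphi_t$ up to order 8 are $O(e^{\epsilon t})$. Differentiating the linear equation for $u$ then shows that the derivatives of $u(t)$ up to order 8 also decay exponentially.

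With $B=(\Omega,0,h_1)$ we have

$$\dot T_4=2B\times T_4+2e_z\times(h_2T_3+h_3T_2).$$

Let $O_t$ be the rotation generated by $2B(t)$, and set

$$\delta=\lim_{t\to\infty}O_t^{-1}T_4(t)=T_4+2\int_0^\infty O_t^{-1}\big[e_z\times(h_2T_3+h_3T_2)\big](t)\,dt .\tag{S8}$$

The integrand is $O(|u|^2)$, and the integral converges in $C^8$. The function $I=\lim_t|T_4(t)|^2$ is conserved and invariant under the three symmetries.

*The bounds (S7).* Both $\delta$ and $D\delta$ are odd under $\mathsf s_2$ and $\mathsf s_3$. By (P2) they are $O(|d|+|u|^2)$. Conversely, $|d|\le|T_4|\le|\delta|+C|u|^2$.

Next, $\Gamma(\delta_i,\delta_j)=O(|u|^2)$. For modes 2 and 3 this follows from (P1). For mode 1 it follows because the $\alpha_1$-derivatives of $\delta$ are $O(|u|^2)$. Now (S7) follows from

$$DI=2\delta\cdot D\delta+2\sum_i\Gamma(\delta_i,\delta_i),\qquad\Gamma(I,I)=4\sum_{i,j}\delta_i\delta_j\Gamma(\delta_i,\delta_j).$$

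*The normal branch.* The vector fields in $D_1$ are tangent to $\Sigma$, where $I=|T_4|^2$ depends only on the spins. So $D_1I=0$ on $\Sigma$.

For $D_2$, consider $\Sigma_2=\{u_1=u_3=0\}$, which contains $\mathcal N\cap U$. On this set the vectors $\tilde m_k=(m_k^x,f_{2,k}m_k^y,f_{2,k}m_k^z)$ depend only on $f_{3,k}$, and they all rotate about $(\Omega,0,h_2)$. Thus $\Sigma_2$ is invariant, the fields in $D_2$ are tangent to it, and

$$\Big|\tfrac14\sum_kf_{3,k}\tilde m_k\Big|^2=(T_3^x)^2+|d|^2$$

is conserved on it. As $u_2(t)\to0$, both $T_3^x$ and $T_4^x$ tend to zero, so this conserved quantity equals $I$. It depends only on the spins, and hence $D_2I=0$ on $\Sigma_2$. The same argument applies to $D_3$.

*The point $X_0$.* At $X_0$, by (S1), the quadratic part of twice the integrand in (S8) is $e_x\frac d{dt}\operatorname{Re}(\bar b_2b_3)$. The quadratic part of $\delta$ therefore contains no cavity variable. The derivatives of $\delta$ in $\alpha_2$ and $\alpha_3$ are consequently $o(|u|)$.

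The derivatives of $\delta$ along the fields of $D_1$ are odd under $\mathsf s_2$, so they vanish at $X_0$. Together these facts give $\Gamma(\delta_i,\delta_j)=o(|u|^2)$.

Finally, by (P2), $\delta\cdot D\delta$ equals a quadratic form in $d$ plus $o(|d|^2+|u|^2)$. That form is zero, because $DI=0$ on $\mathcal N$. ∎

**Lemma 3.** *In case (b), with $J_1-\Omega>0$ small, $\mathcal D\cap U=(\mathcal N\cap U)\cup\mathcal O$. Every dark orbit with some $h_\mu\neq0$ lies in $\mathcal O$. On $\mathcal N$ and $\mathcal O$ respectively,*

$$E=-\Omega\sqrt{1-I},\qquad E=-\tfrac12J_1(1-I)-\Omega^2/(2J_1).$$

*Proof.* A dark orbit has constant energy. If it meets $U$, it stays there for all negative times, and the decay of $u$ forces $u=0$. The field $h_1$ and the component $T_1^z=-h_1/J_1$ are constant. Since $T_1$ precesses about $B$, it must be parallel to $B$. On $\Sigma$ we also have $T_1\perp T_4$ and $|T_1|^2+|T_4|^2=1$. This gives the circles $\mathcal C(\theta,a)$, and their energies follow by substitution.

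It remains to place every dark orbit with $h\ne0$ in $U$. On such an orbit each $m_k$ precesses about a constant $B_k$, with time average $-\ell_kB_k/|B_k|$ and $|\ell_k|\le1$. Averaging $h_\mu=-J_\mu T_\mu^z$ gives

$$\sum_\mu \frac{h_\mu^2}{J_\mu}=\frac14\sum_k\frac{\ell_k\eta_k^2}{|B_k|}.$$

With $\epsilon=1-\Omega/J_1$, this can be rewritten as

$$\sum_{\mu=2,3}\Big(\frac\Omega{J_\mu}-1\Big)h_\mu^2+\frac14\sum_k\Big(1-\frac{\Omega\ell_k}{|B_k|}\Big)\eta_k^2=\epsilon h_1^2 .$$

All terms on the left are nonnegative. For small $\epsilon$ we get $h_1\ne0$ and $|h_2|,|h_3|\le|h_1|/4$, so $|\eta_k|\ge|h_1|/2$. Hence $\Omega\ell_k/|B_k|\ge1-16\epsilon$. The orbit lies within $O(\sqrt\epsilon)$ of $X_0$, and so in $U$. The same energy formulas show that $E<-\Omega$ at $X_\pm$, whereas $E=\Omega T_1^x\ge-\Omega$ on dark orbits with $h=0$. ∎

**Lemma 4.** *Assume (4). Near each of $X_\pm$,*

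$$DI=\gamma|d|^2+\operatorname{Re}(\gamma'd^2)+Q_0(u)+o(|d|^2+|u|^2),$$

*with $\gamma$ given by (5), $\gamma'\in\mathbb C$, and $Q_0$ a quadratic form. There is a quadratic polynomial $F_0=\operatorname{Re}(\gamma''d^2)+Q_1(u)$ such that*

$$DI+VF_0=\gamma I+o(I+|u|^2),\qquad DF_0(X_\pm)=\gamma_\downarrow>0 .$$

*Proof.* By (S7), $DI$ vanishes to second order on $\{d=u=0\}$, and it is even in $u$. So it has an expansion of the stated form, and we must identify the coefficients.

*Step 1: expansion of the generator.* Write $\mathcal A^{(j)}=V^{(j)}+D^{(j)}$, where $V^{(j)}$ changes the degree of a polynomial by $j$ and $D^{(j)}$ changes it by $j-2$.

On a single block, $Wb=\cos\theta+b\sin\theta+O(|b|^2)$ and $Rb=i(\cos\theta+b\sin\theta)+O(|b|^2)$. Up to quadratic terms, $W_\mu=Z_\mu+\bar Z_\mu$ and $R_\mu=i(Z_\mu-\bar Z_\mu)$, where for instance

$$Z_2=\cos\theta\,\partial_{b_2}+\sin\theta\,(b_3\partial_d+d\,\partial_{b_3}+b_1\partial_{b_2}+b_2\partial_{b_1}).$$

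The mixed second-order part of $D_\mu$ becomes $-2ig_\mu\partial_{\bar\alpha_\mu}Z_\mu+\text{c.c.}$ The interaction part of $V$ is $\sum_\mu(2h_\mu R_\mu-4g_\mu T_\mu^z\partial_{\operatorname{Im}\alpha_\mu})$. Up to cubic terms,

$$T_2^z=\cos\theta\operatorname{Re}b_2+\sin\theta\operatorname{Re}(\bar b_3d+\bar b_1b_2).$$

By (S6), $\mathcal A^{(0)}$ consists of the rotation of $d$ and the Husimi generators of three independent linear models. These have Hamiltonians

$$\Omega_\mu a_\mu^\dagger a_\mu+\omega\beta_\mu^\dagger\beta_\mu+2\cos\theta\,\hat h_\mu(\beta_\mu+\beta_\mu^\dagger),\qquad\hat h_\mu=g_\mu(a_\mu+a_\mu^\dagger),$$

and loss rates $\kappa_\mu$. Here $a_\mu$ and the boson $\beta_\mu$ have symbols $\alpha_\mu$ and $\bar b_\mu$. Let $\langle\cdot\rangle$ denote the stationary Gaussian state of these models, and also its Husimi measure. Let an overline denote this average combined with the average over the phase of $d$. Then $\overline{\mathcal A^{(0)}f}=0$ for every polynomial $f$.

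*Step 2: reduction to a cubic term.* Put $\Delta=I-|T_4|^2$ and

$$A=V|T_4|^2=4T_4\cdot\big[e_z\times(h_2T_3+h_3T_2)\big].$$

Then $DI=D\Delta$ and $V\Delta=-A$. Let subscripts denote homogeneous Taylor parts. By (S8), $\Delta$ starts with $\Delta_3=2\operatorname{Re}(\bar dq)$, where

$$q=2i\sin\theta\int_0^\infty e^{-i\omega t}\Phi(t)\,dt,\qquad\Phi=h_2b_3+h_3b_2,$$

and $\Phi(t)$ evolves under (S1). Add the degree-2 part of $DI=D\Delta$ to the degree-4 part of $V\Delta+A=0$. This gives $(DI)_2=A_4+\mathcal A^{(0)}\Delta_4+\mathcal A^{(1)}\Delta_3$, and hence

$$\overline{(DI)_2}=\overline{A_4}+2\operatorname{Re}\overline{\mathcal A^{(1)}(\bar dq)} .\tag{S9}$$

Explicitly,

$$A_4=4\cos\theta\,h_2\big[\operatorname{Im}b_3\operatorname{Re}(\bar b_1d+\bar b_2b_3)-\operatorname{Im}d\operatorname{Re}(\bar b_1b_3+\bar b_2d)\big]+(2\leftrightarrow3).$$

Each term of $\overline{A_4}$ contains a factor $\langle h_\mu\operatorname{Im}b_\mu\rangle$ or $\langle\operatorname{Re}b_\mu\operatorname{Im}b_\mu\rangle$. Both vanish, since they are proportional to $\langle\mathcal A^{(0)}|b_\mu|^2\rangle$ and $\langle\mathcal A^{(0)}(\operatorname{Re}b_\mu)^2\rangle$. So $\overline{A_4}=0$.

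*Step 3: the rates.* In the last term of (S9), contributions from mode 1 either annihilate $q$ or leave an unpaired $\bar d$. The terms of $\mathcal A^{(1)}$ that survive the phase average are

$$2i\sin\theta\Big[d\,(h_2-g_2\partial_{\bar\alpha_2})\partial_{b_3}+g_2d\,\bar b_3(\partial_{\bar\alpha_2}-\partial_{\alpha_2})-(h_2-g_2\partial_{\alpha_2})\bar b_3\partial_{\bar d}\Big]+(2\leftrightarrow3).$$

This equals $2i\sin\theta\,[d(\mathsf L-\mathsf R)-\mathsf L\partial_{\bar d}]$, where

$$\mathsf L=(h_2-g_2\partial_{\alpha_2})\bar b_3+(2\leftrightarrow3),\qquad\mathsf R=(h_2-g_2\partial_{\bar\alpha_2})(\bar b_3-\partial_{b_3})+(2\leftrightarrow3).$$

By (S6), $\mathsf L$ and $\mathsf R$ represent left and right multiplication by $\hat\Phi^\dagger=\hat h_2\beta_3+\hat h_3\beta_2$. The operator $D^{(0)}$ annihilates functions bilinear in $(u_2,u_3)$. Hence $\mathrm{Op}\,\Phi(t)$ is the Heisenberg-evolved operator $\hat\Phi(t)$. Equation (S9) becomes

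$$\overline{(DI)_2}=(\gamma_\uparrow-\gamma_\downarrow)|d|^2+\gamma_\downarrow,\tag{S10}$$

$$\gamma_\downarrow=4\xi_*^2\int_{\mathbb R}e^{-i\omega t}\langle\hat\Phi^\dagger\hat\Phi(t)\rangle\,dt,\qquad\gamma_\uparrow=4\xi_*^2\int_{\mathbb R}e^{-i\omega t}\langle\hat\Phi(t)\hat\Phi^\dagger\rangle\,dt .$$

To evaluate these rates, solve the linear quantum Langevin equations by Fourier transform. The vacuum input of frequency $\nu\in\mathbb R$ enters $\hat h_\mu$ with squared amplitude

$$g_\mu^2\kappa_\mu\,\frac{(\nu^2+w_\mu^2+2\Omega_\mu\nu)(\omega^2-\nu^2)^2}{|P_\mu(\nu)|^2}.$$

By (S1), the $e^{i\nu t}$ component of $\beta_\mu^\dagger$ is $2\cos\theta/(\nu-\omega)$ times that of $\hat h_\mu$. For $\nu_2+\nu_3=\omega$, the two terms of $\hat\Phi$ therefore combine to the factor $-2\omega\cos\theta/(\nu_2\nu_3)$. We use $\omega\cos\theta=2\Omega$ and

$$(\omega^2-\nu_2^2)(\omega^2-\nu_3^2)=\nu_2\nu_3(\omega+\nu_2)(\omega+\nu_3).$$

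The result is

$$\gamma_{\downarrow,\uparrow}=\frac{32}\pi\Omega^2g_2^2g_3^2\kappa_2\kappa_3\xi_*^2\int d\nu_2\prod_{\mu=2,3}\frac{(\omega+\nu_\mu)^2(\nu_\mu^2+w_\mu^2\pm2\Omega_\mu\nu_\mu)}{|P_\mu(\nu_\mu)|^2},$$

with the upper sign for $\gamma_\downarrow$. Both rates are positive, and $\gamma_\uparrow-\gamma_\downarrow$ is the number $\gamma$ in (5). By (S10), it is the coefficient of $|d|^2$ in $DI$, and $\langle Q_0\rangle=\gamma_\downarrow$.

*Step 4: the corrector.* Take $\gamma''=i\gamma'/(2\omega)$. Solve the Lyapunov equation $V^{(0)}Q_1=-Q_0$, which is possible because $\Lambda_2\oplus\Lambda_3$ is Hurwitz. Then $VF_0$ cancels the $\gamma'$ and $Q_0$ terms to leading order. Also $|d|^2=I+o(I+|u|^2)$. Finally, $\langle\mathcal A^{(0)}Q_1\rangle=0$ gives $DF_0(X_\pm)=D^{(0)}Q_1=\langle Q_0\rangle=\gamma_\downarrow$. ∎

**Lemma 5.** *If $J_2,J_3<\Omega$, $\mathcal G_0>0$ and $J_1-\Omega>0$ is small, then the orbit average $v$ of $DI$ is positive on $\mathcal O\setminus\{X_\pm\}$.*

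*Proof.* For small $(\theta,a)$, let $v(\theta,a)$ be the average of $DI$ over $\mathcal C(\theta,a)$ in the model with $J_1=\Omega/(\ell\cos\theta)$. By Lemma 2 this function is $C^6$.

It is even in $a$, and it is even in $\theta$ by the symmetry $\mathsf s_0$. It vanishes for $a=0$ by (S7), and for $\theta=0$ because $DI=0$ on $\mathcal N$. Taylor's formula gives $v=\theta^2a^2\,\tilde v(\theta,a)$ with $\tilde v$ continuous.

By Lemma 4, $\tilde v(\theta,0)=\gamma/\theta^2$ for $\theta\ne0$. Since $\xi_*^2=\sin^2\theta$, the value $\tilde v(0,0)$ is a positive multiple of $\mathcal G_0$. When $J_1$ is close to $\Omega$, all circles of $\mathcal O$ have small $(\theta,a)$. ∎

For the last lemma we define a cutoff. For $J_1$ close to $\Omega$, choose $I_1>I_c$ and energies with

$$-\Omega\sqrt{1-I_1}<E_0<E_0'<E_1 .$$

Let $\psi\ge0$ be smooth, equal to one on a neighbourhood of $[0,I_c]$, and zero above $I_1$. Let $\chi$ be smooth and nonincreasing, equal to one below $E_0$ and zero above $E_0'$. Put $\zeta=\psi(I)\chi(E)$, extended by zero outside $U$. By Lemma 3, $\zeta=1$ near $\mathcal O$ and near $X_0$, and the compact set

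$$\mathcal K=\{I\le I_1,\ E_0\le E\le E_0'\}$$

does not meet $\mathcal D$.

**Lemma 6.** *In the setting of part (iii), every limit of $\mathbb E_N$ is invariant under $\varphi_t$ and supported on $\mathcal D$. Let $\Psi_N\ge0$ be $C^2$ on $U$ and satisfy*

$$\sup\Psi_N=O(\log N),\qquad\sup|\nabla\Psi_N|=O(\sqrt N),\qquad|\Gamma(\psi(I),\Psi_N)|\le C|u|.$$

*Then*

$$\limsup_N\mathbb E_N[\zeta\,N\mathcal A\Psi_N]\le0 .\tag{S11}$$

*Proof.* For the test functions of Lemma 1, integration in time gives

$$|\mathbb E_N\mathcal Af|\le2\sup|f|/\tau_N .\tag{S12}$$

Hence $\mathbb E_\infty Vf=0$, which is invariance.

Fix a compact set. Let $\Theta$ be smooth and nondecreasing, eventually constant, and equal to the identity up to the largest energy on that set. For $f=\int_0^1\Theta(E\circ\varphi_t)\,dt$ we have $Vf\le0$ everywhere, and $-Vf=E-E\circ\varphi_1$ on the compact set. By (S12), the integral of $E-E\circ\varphi_1$ over that set under $\mathbb E_N$ is $O(1/N)$.

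The function $E-E\circ\varphi_1$ is real analytic. Its zero set is $\mathcal D$, by (3) and analyticity in time. We use the Łojasiewicz inequality [14]: on a compact set, a real-analytic function is bounded below in modulus by a constant times a power of the distance to its zero set. Two consequences follow.

- Compact sets disjoint from $\mathcal D$, such as $\mathcal K$, have mass $O(1/N)$.
- A compactly supported Lipschitz function that vanishes on $\mathcal D$ has mean modulus $O(N^{-c})$, by Hölder's inequality.

Now expand

$$N\mathcal A(\zeta\Psi_N)=\zeta N\mathcal A\Psi_N+N\Psi_NV\zeta+\Psi_ND\zeta+2\Gamma(\zeta,\Psi_N).$$

By (S12), the mean of the left side is $O(N\log N/\tau_N)$, which tends to zero. The second term on the right is nonnegative, since $V\zeta=\psi\chi'\,VE\ge0$.

On $\mathcal D\cap U$ we have $D\zeta=\psi'DI+\psi''\Gamma(I,I)$. This vanishes, because $\psi$ varies only on $\mathcal N$. So the third term has mean $O(N^{-c}\log N)$.

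The last term is bounded by $C|u|\,1_{\operatorname{supp}\zeta}+C\sqrt N\,1_{\mathcal K}$, whose mean tends to zero. This proves (S11). ∎

**Corollary.** *In the same setting, $r=N|u|^2$ satisfies, for $L\ge1$,*

$$\limsup_N\mathbb E_N[\zeta r]\le C,\qquad\limsup_N\mathbb E_N[\zeta\,r\,1_{r>L}]\le C/L .\tag{S13}$$

*Proof.* Take a positive definite quadratic form $Q(u)$ with $VQ\le-cQ$ on $U$, and put $z=NQ\asymp r$. Apply (S11) to $\Psi_N=C-\phi(z)/N$, where $\phi(0)=0$ and $0\le\phi'\le1$. We have

$$N\mathcal A\Psi_N\ge cz\phi'(z)-C\big(\phi'(z)+z|\phi''(z)|\big).$$

The choice $\phi(z)=z$ gives the first bound. The choice $\phi'(z)=z/(L+z)$ satisfies $\phi'+z|\phi''|\le2z/L$. Together with the first bound, it gives $\limsup_N\mathbb E_N[\zeta z^2/(L+z)]\le C/L$, which implies the second. ∎

## Parameters with gain

We now prove the Proposition. Set $J_1=\Omega$, so that $\omega=2\Omega$. At zero loss,

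$$P_\mu(\nu)=(\nu^2-\Omega_\mu^2)(\nu^2-\omega^2)-16\omega g_\mu^2\Omega_\mu .$$

For large $\lambda$, put $\lambda_3=\lambda$ and $\lambda_2=\lambda+\omega$. Define $\Omega_\mu>0$ by

$$\frac{\lambda_\mu}{\Omega_\mu}-\frac{\Omega_\mu}{\lambda_\mu}=z_\mu:=\frac{16\omega g_\mu^2}{\lambda_\mu(\lambda_\mu^2-\omega^2)} .$$

Then $\pm\lambda_\mu$ are zeros of $P_\mu$. As $\lambda\to\infty$ we have $\Omega_\mu\sim\lambda$, so $J_\mu\to0$, and the other two zeros tend to $\pm\omega$. For large $\lambda$, all zeros are real, simple, and different from $0$ and $\pm\omega$. The only pair of zeros with $\nu_2+\nu_3=\omega$ is $(\lambda_2,-\lambda_3)$.

At this pair, the numerator of the fraction in (5) equals

$$\Omega_2\Omega_3\lambda_2\lambda_3\Big(\sqrt{4+z_3^2}-\sqrt{4+z_2^2}\Big),\qquad\text{where}\qquad\frac{z_2}{z_3}=\frac{g_2^2}{g_3^2}\,\frac{\lambda-\omega}{\lambda+2\omega}.$$

Fix $\lambda$ and let $\kappa_2=\kappa_3=\kappa\to0$. Near each zero $\nu_j$ we have $|P_\mu(\nu)|^2\asymp(\nu-\nu_j)^2+\kappa^2$. A small window around the resonant pair thus contributes an amount of exact order $\kappa^{-3}$ to $\mathcal G_0$, with the sign of $z_2-z_3$. The rest of the integral is $O(\kappa^{-1})$.

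If $g_2>g_3$, choose $\lambda$ so large that $z_2>z_3$. Then $\mathcal G_0>0$ for small $\kappa$. If $g_2\le g_3$, then $z_2<z_3$, and $\mathcal G_0<0$ for small $\kappa$. Exchanging the labels 2 and 3 covers the remaining cases. All these inequalities are strict and $\mathcal G_0$ is continuous, so they persist on open sets of parameters. ∎
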